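\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Optimal Feedback Schemes for Dirty Paper Multiple-Access Channels With Estimation of a Colored State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia \emph{et al.} stated the optimal rate-distortion region of the two-user dirty paper multiple-access channel with noiseless feedback and state estimation at the receiver, assuming a white Gaussian state. In this paper, we determine the region for every stationary Gaussian state that has a spectral density, the channel noise remaining white. The region is achieved by Schalkwijk-Kailath (SK) type schemes that also use the feedback to shape the noise spectrum. For any number of users with equal powers, we determine the optimal trade-off between sum rate and distortion. For one user, we show that feedback enlarges the region if and only if the state is not white. Our converse also closes a gap in the earlier converse for white states. Finally, for one user with a noisy observation of a white state, we prove that affine SK-type schemes cannot achieve the whole optimal region.
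\end{abstract}

\section{Introduction}

In the dirty paper channel (DPC) \cite{costa}, the output is disturbed by Gaussian noise and by a Gaussian state that the transmitter knows in advance. Sutivong \emph{et al.} \cite{sutivong} added the task of state estimation at the receiver (SE-R) and found the optimal rate-distortion (R-D) region. Bross and Lapidoth \cite{bross} proved that feedback leaves this region unchanged. The dirty paper multiple-access channel (DP-MAC) with SE-R was solved without feedback in \cite{rama}. The work closest to ours is that of Xia \emph{et al.} \cite{xia}, whose main theorem gives the region of the two-user DP-MAC with SE-R and feedback. In all these results the state is independent and identically distributed (i.i.d.).

The feedback schemes for such channels descend from the Schalkwijk-Kailath (SK) scheme \cite{sk}. Without a state, Ozarow \cite{ozarow} found the two-user feedback capacity region. Kramer \cite{kramer} extended the scheme to more users, and Sula, Gastpar and Kramer \cite{sula} proved that this extension attains the sum capacity when the powers are equal. A known state can be removed from these schemes by adding a suitable offset to the message point \cite{liu,merhav,wu,rosenzweig}.

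This paper removes the assumption that the state is white. Memory gives the feedback a new use: the encoders learn the past noise, so they can move it away from the frequencies at which it harms the estimate most. Our contributions, for white Gaussian noise and noiseless feedback, are the following.

First, we determine the single-user region for every stationary Gaussian state with a spectral density (Theorem~\ref{th1}). Feedback strictly enlarges this region unless the spectrum is flat. Thus, among these states, the conclusion of \cite{bross} holds only for white ones.

Next, for the same class of states, we determine the whole two-user region with arbitrary powers (Theorem~\ref{th2}), and the sum-rate-distortion trade-off of $K$ users with equal powers (Theorem~\ref{th3}). The main theorem of \cite{xia} is the flat-spectrum case of Theorem~\ref{th2}. Our schemes are affine throughout the region, whereas \cite{xia} uses random coding on part of it. The converse in \cite{xia} contains an unjustified step (Remark~\ref{rem-gap}), which we replace by a comparison with Gaussian inputs.

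Finally, \cite{xia} asks for an optimal SK-type scheme when the transmitter sees a noisy version of a white state. We show that no affine scheme with $o(n)$ message points attains the optimal distortion at capacity, where $n$ is the block length (Proposition~\ref{prop}).

Section~\ref{sec2} treats one user, Section~\ref{sec3} treats the DP-MAC, and Section~\ref{sec4} discusses noisy observations. Two proofs are placed in the appendices.

\section{The DPC With SE-R, a Colored State and Feedback}\label{sec2}

\subsection{Model Formulation}

Logarithms are natural. Functions of the frequency $\omega$ are even, and $\av{f}=\frac1\pi\int_0^\pi f(\omega)\,d\omega$. The channel is
\begin{equation}
Y_t=X_t+S_t+\eta_t,\qquad t=1,\dots,n .
\end{equation}
The noise is i.i.d.\ Gaussian, and we scale its variance to $1$. The state is a zero-mean stationary Gaussian process with spectral density $q\ge0$, where $\av q<\infty$ and $\E[S_tS_{t+s}]=\av{q\cos(s\omega)}$. The state, the noise and the uniform message $W\in\mathcal W$ are independent.

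A code consists of encoding functions $X_t=\varphi_t(W,S^n,Y^{t-1})$ with $\frac1n\sum_t\E[X_t^2]\le P$, where $P>0$, and a receiver that computes $\hat W$ and $\hat S^n$ from $Y^n$. Its distortion is $D_n=\frac1n\E\|S^n-\hat S^n\|^2$. A pair $(R,D)$ with $R\ge0$ is achievable if a sequence of codes with $n\to\infty$ has vanishing average error probability, $\liminf\frac1n\log|\mathcal W|\ge R$ and $\limsup D_n\le D$. The closure of the set of achievable pairs is $\mathscr C^{\rm fb}_{\rm dp}(q)$. It is convex by time sharing.

\subsection{Main Results}

All our regions are expressed through one function. For $v\ge1$ and $B\ge0$, let
\begin{equation}\label{Delta}
d(q,g,j)=\frac{qj}{(\sqrt q+g)^2+j},\qquad
\Delta_q(v,B)=\inf\big\{\av{d(q,g,j)}:\ \av{\log j}\ge\log v,\ \av{g^2+j}\le v+B\big\},
\end{equation}
where the infimum is over measurable $g(\omega)\ge0$ and $j(\omega)>0$. In the scheme below, $g^2$ is the power spectrum spent on amplifying the state, and $j$ is the spectrum of the part of the output that is independent of the state.

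\begin{lemma}\label{lem-mono}
$\Delta_q(v,B)$ is nondecreasing in $v$ and nonincreasing in $B$. If $q\equiv Q$, then
\begin{equation}\label{white}
\Delta_q(v,B)=\frac{Qv}{(\sqrt Q+\sqrt B)^2+v}.
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity in $B$ is clear. A feasible pair has $\av j\ge v$ by Jensen's inequality. For $v'\le v$, the function $j'=(v'/v)j$ therefore satisfies $\av{j'}-v'\le\av j-v$. So $(g,j')$ is feasible for $(v',B)$, and $d$ is nondecreasing in $j$.

Let $q\equiv Q>0$. Since $\av{g^2}\le B$, we have $\av{(\sqrt Q+g)^2+j}\le(\sqrt Q+\sqrt B)^2+v$. Two applications of Jensen's inequality give $\log\av d\ge\av{\log d}\ge\log(Qv)-\log[(\sqrt Q+\sqrt B)^2+v]$. Equality holds for $g\equiv\sqrt B$ and $j\equiv v$. The case $Q=0$ is trivial.
\end{proof}

\begin{theorem}\label{th1}
$\mathscr C^{\rm fb}_{\rm dp}(q)$ is the closure of
\begin{equation}\label{reg1}
\bigcup_{0\le\gamma\le1}\Big\{(R,D):\ 0\le R\le\tfrac12\log(1+\gamma P),\ \ D\ge\Delta_q\big(1+\gamma P,(1-\gamma)P\big)\Big\}.
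\end{equation}
It equals the optimal region without feedback if and only if $q$ is constant almost everywhere.
\end{theorem}
\begin{proof}
The region is established in the next two subsections. For constant $q$, it is the region without feedback by \eqref{white} and \cite{sutivong}, as was shown in \cite{bross}. The strict gain for every other $q$ is proved in Appendix~\ref{appB}.
\end{proof}

\subsection{An Optimal Feedback Scheme}\label{scheme}

The input is a superposition $X_t=G_t+V_t$, as in \cite{sutivong,xia}. Here $G_t$ is an SK-type signal, while $V_t$ filters the state and shapes the noise. We write the SK recursion in the all-pass form familiar from \cite{elia,kim,arde}, and cancel the state by the offset method of \cite{liu,merhav}. One user needs only one mode of the recursion. We allow several, so that Section~\ref{sec3} can divide them among the users.

Let $n=2m$. For a real sequence $U$, write $U[t]=U_{2t-1}+{\rm i}U_{2t}$. Choose distinct complex \emph{modes} $a_1,\dots,a_L$ with $|a_l|>1$, put $v=\prod_l|a_l|^2$, and define gains $\mu_l$ by the partial fraction expansion
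\begin{equation}\label{Psi}
\Psi(z)=\prod_{l=1}^L\frac{z-1/\bar a_l}{z-a_l}=1-\sum_{l=1}^L\frac{\mu_l}{1-z/a_l}.
\end{equation}
Then $\Psi(0)=1/v$, and $|\Psi|^2=1/v$ on the unit circle. We allow $L=0$, in which case $v=1$.

Choose also two real filters of finite length. The first, $f$, is symmetric and has frequency response $F(\omega)$. The second, $c$, is causal, and $C(z)=1+\sum_{s\ge1}c_sz^s$ has no zero in $|z|\le1$. In convolutions, all signals are set to zero outside $\{1,\dots,n\}$. Let $S'=c^{-1}*(S+f*S)$. The causal inverse $c^{-1}$ is summable, so $\E[(S'_t)^2]$ is bounded uniformly in $t$ and $n$.

\textit{Encoding:}
Fix $\delta\in(0,1)$. Mode $l$ carries a message point $\theta_l$ from a uniform square grid of $\lfloor|a_l|^{(1-\delta)m}\rfloor^2$ points in the unit square of $\mathbb C$. Its rate tends to $(1-\delta)\log|a_l|$ per real channel use. Set
\begin{align}
\varepsilon_l[1]&=\theta_l-\mu_l\sum_{t=1}^m a_l^{1-t}S'[t],&
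\varepsilon_l[t+1]&=a_l\big(\varepsilon_l[t]-\mu_lU[t]\big),\label{rec}\\
G[t]&=\sum_l\varepsilon_l[t],&
V_t&=(f*S)_t+\sum_{s\ge1}c_sU_{t-s},\label{GV}
\end{align}
where $U_t=G_t+\eta_t$. The encoder obtains $U_t=Y_t-S_t-V_t$ from the feedback, so these rules are causal.

\textit{Decoding:}
Since $Y=S+f*S+c*U$, the receiver can form $Y'=c^{-1}*Y=U+S'$. Telescoping \eqref{rec} gives
\begin{equation}\label{dec}
\hat\theta_l:=\mu_l\sum_{t=1}^m a_l^{1-t}Y'[t]=\theta_l-a_l^{-m}\varepsilon_l[m+1].
\end{equation}
With $A={\rm diag}(a_l)$, the recursion reads $\varepsilon[t+1]=(A-A\mu\one^T)\varepsilon[t]-A\mu\,\eta[t]$. By \eqref{Psi},
\[
\det(A-A\mu\one^T-zI)=\det(A-zI)\Psi(z)=\prod_l(1/\bar a_l-z).
\]
Hence the recursion is stable, and $\E\|\varepsilon[t]\|^2$ is bounded uniformly in $t$ and $n$. By \eqref{dec} and Markov's inequality, rounding $\hat\theta_l$ to the grid has vanishing error probability.

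\textit{Power:}
Compare the scheme with the two-sided stationary solution of the recursion, driven by the same noise. The two differ by an exponentially decaying transient and by boundedly many edge terms of the filters. Limits of average second moments can therefore be computed in the stationary regime. There $U$ is independent of $S$, and iterating \eqref{rec} gives
\begin{equation}\label{anti}
\varepsilon_l[t]=\mu_l\sum_{s\ge0}a_l^{-s}U[t+s].
\end{equation}
Thus $\eta[\cdot]$ is $U[\cdot]$ filtered by $\Psi$, with $z$ acting as the forward shift. It follows that $U[\cdot]$ is white with variance $2v$. It is also circular Gaussian, being a complex-linear function of $\eta[\cdot]$. So the real variables $U_t$ are i.i.d.\ $\mathcal N(0,v)$.

For a set $\mathcal L$ of modes, put $G^{\mathcal L}[t]=\sum_{l\in\mathcal L}\varepsilon_l[t]$ and $\Phi_{\mathcal L}(z)=\sum_{l\in\mathcal L}\mu_l/(1-z/a_l)$. If $\Phi_{\mathcal L}(0)$ is real, then \eqref{anti} gives
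\begin{equation}\label{mom}
\E[(G_t^{\mathcal L})^2]=v\|\Phi_{\mathcal L}\|^2,\qquad
\E[G^{\mathcal L}_tU_t]=v\Phi_{\mathcal L}(0),\qquad
\E[G^{\mathcal L}_tV_t]=0,
\end{equation}
where $\|\Phi\|^2$ is the sum of the squared moduli of the Taylor coefficients. The last identity holds because $G^{\mathcal L}_t$ involves only the $U_s$ with $s\ge t$. For the full set of modes, $\Phi(0)=1-1/v$ is real. Moreover,
\begin{equation}\label{pow}
\E[G_t^2]=v-1,\qquad \E[V_t^2]=\av{F^2q+v|C|^2}-v .
\end{equation}

\textit{State Estimation:}
The stationary output has spectrum $(1+F)^2q+v|C|^2$, and its cross-spectrum with $S$ is $(1+F)q$. Finite linear smoothers therefore approach the Wiener error
\begin{equation}\label{wiener}
\av{d(q,F\sqrt q,v|C|^2)}.
\end{equation}

It remains to choose the filters. Let $(g,j)$ be feasible in \eqref{Delta}. The Fej\'er means $j_N$ of $j$ are positive trigonometric polynomials that converge to $j$ in $L^1$, and $\av{\log j_N}\ge\av{\log j}$ by Jensen's inequality. The Fej\'er-Riesz theorem gives $j_N=v_N|C_N|^2$, with $C_N$ of the required form and $\log v_N=\av{\log j_N}\ge\log v$. Hence $v|C_N|^2\le j_N$. Next, choose real even trigonometric polynomials $F_N$ with $F_N\sqrt q\to g1_{\{q>0\}}$ in $L^2$. This is possible because they are dense among the even functions in $L^2(q\,d\omega)$.

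Since $0\le d\le q$, dominated convergence shows that for a suitable $(g,j)$ and large $N$, the error \eqref{wiener} is less than $\Delta_q(v,B)+\delta$, while $\E[V_t^2]\le B+\delta$. The excess power is removed by appending $O(\delta n)$ idle channel uses, which changes rate and distortion by $O(\delta)$.

Take the single mode $a_1=\sqrt{1+\gamma P}$ (no mode if $\gamma=0$) and $B=(1-\gamma)P$. Letting $\delta\to0$ achieves \eqref{reg1}.

\subsection{Proof of Converse}

The next lemma is a spectral form of the bound on $R+\frac1nI(S^n;Y^n)$ in \cite{sutivong}. It also applies to several encoders, with $W$ the tuple of messages and $X_t$ the sum of the inputs.

\begin{lemma}\label{lem-dist}
There is a sequence $\delta_n\to0$, depending only on $q$, with the following property. If a code of length $n$ satisfies $I(W;Y^n|S^n)=\frac n2\log v$ and $\frac1n\E\|Y^n-S^n\|^2\le v+B$, where $B\ge0$, then $D_n\ge\Delta_q(v,B)-\delta_n$.
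\end{lemma}
\begin{proof}
Express $S^n$, $Y^n$ and $Z^n=Y^n-S^n$ in an orthonormal eigenbasis of $\Cov(S^n)$, and index the coordinates by $i$. The $S_i$ are independent, with variances $q_i$. Put
\[
g_i=\E[S_iZ_i]/\sqrt{q_i},\qquad j_i=\E[Z_i^2]-g_i^2,\qquad y_i=\E[Y_i^2]=(\sqrt{q_i}+g_i)^2+j_i,
\]
with $g_i=0$ if $q_i=0$. Let $e_i$ be the minimum mean squared error (MMSE) of $S_i$ given $Y^n$. Linear estimation from $Y_i$ gives $e_i\le q_ij_i/y_i$. Define $j_i'=y_ie_i/q_i$, with $j'_i=j_i$ if $q_i=0$. Then $j_i'\le j_i$.

Since $h(Y^n|W,S^n)=h(\eta^n)$, the maximum entropy bound gives
\begin{equation}\label{logj}
n\log v=2\big[h(Y^n)-h(\eta^n)-I(S^n;Y^n)\big]
\le\sum_i\log y_i-\sum_{i:q_i>0}\log\frac{q_i}{e_i}=\sum_i\log j_i' .
\end{equation}
In particular $j_i'>0$. Let $g_i'=(g_i^2+j_i-j_i')^{1/2}\ge|g_i|$. Then $g_i'^2+j_i'=\E[Z_i^2]$, and
\begin{equation}\label{ei}
e_i=\frac{q_ij_i'}{y_i}\ \ge\ \frac{j_i'}{j_i}\,d(q_i,|g_i|,j_i)\ \ge\ d(q_i,g_i',j_i').
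\end{equation}

By Szeg\H{o}'s theorem for integrable symbols \cite{tz}, the empirical law of the $q_i$ converges weakly to the law of $q(\omega)$ with $\omega$ uniform. All these laws are on $[0,\infty)$ and have mean $\av q$, so their quantile functions converge in $L^1$. We can therefore partition $[0,\pi]$ into $n$ sets of equal measure such that the step function $q^{(n)}$, equal to $q_i$ on the $i$th set, satisfies $\delta_n:=\av{|q-q^{(n)}|}\to0$. The step functions with values $(g_i',j_i')$ on these sets are feasible in \eqref{Delta}. Finally, for $g\ge0$,
\begin{equation}\label{lip}
0\le\frac{\partial d}{\partial q}=\frac{j\,[g(\sqrt q+g)+j]}{[(\sqrt q+g)^2+j]^2}\le1 .
\end{equation}
So replacing $q^{(n)}$ by $q$ changes the average of the last term of \eqref{ei} by at most $\delta_n$.
\end{proof}

For one user, $\frac1n\E\|Y^n-S^n\|^2\le1+P$. The number $v$ in Lemma~\ref{lem-dist} is then at most $1+P$, so $v=1+\gamma P$ for some $\gamma\in[0,1]$. Fano's inequality gives $R\le\frac12\log v+o(1)$, and the lemma with $B=(1-\gamma)P$ completes the converse for \eqref{reg1}.

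\section{The DP-MAC With SE-R, a Colored State and Feedback}\label{sec3}

\subsection{Model Formulation}

With the state and noise of Section~\ref{sec2}, the $K$-user channel is
\begin{equation}
Y_t=\sum_{k=1}^KX_{k,t}+S_t+\eta_t .
\end{equation}
The uniform messages $W_1,\dots,W_K$, the state and the noise are independent. Encoder $k$ sends $X_{k,t}=\varphi_{k,t}(W_k,S^n,Y^{t-1})$ subject to $\frac1n\sum_t\E[X_{k,t}^2]\le P_k$, where $P_k>0$. The receiver decodes all messages and estimates $S^n$. Achievability of $(R_1,\dots,R_K,D)$ is defined as before, and the closure of the achievable set is $\mathscr C^{\rm fb}_{\rm dp,mac}(q)$.

\subsection{Main Results}

\begin{theorem}\label{th2}
Let $K=2$. For every integrable spectral density $q$ and all $P_1,P_2>0$, the region $\mathscr C^{\rm fb}_{\rm dp,mac}(q)$ is the closure of the set of $(R_1,R_2,D)$ such that, for some $\gamma,\beta,\rho\in[0,1]$,
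\begin{equation}\label{reg2}
\begin{aligned}
0\le R_1&\le\tfrac12\log\big(1+\gamma P_1(1-\rho^2)\big),&\qquad R_1+R_2&\le\tfrac12\log v,\\
0\le R_2&\le\tfrac12\log\big(1+\beta P_2(1-\rho^2)\big),& D&\ge\Delta_q(v,B),
\end{aligned}
\end{equation}
where
\[
v=1+\gamma P_1+\beta P_2+2\rho\sqrt{\gamma P_1\beta P_2},\qquad
B=\big(\sqrt{(1-\gamma)P_1}+\sqrt{(1-\beta)P_2}\big)^2 .
\]
\end{theorem}

\begin{theorem}\label{th3}
Let $K\ge2$ and $P_1=\dots=P_K=P$, and define
\begin{equation}
\pi_K(v)=(v-1)\sum_{i=0}^{K-1}v^{-i/K}.
\end{equation}
For every integrable spectral density $q$, the pairs $(R,D)=(\sum_kR_k,D)$ arising from $\mathscr C^{\rm fb}_{\rm dp,mac}(q)$ form the closure of
\begin{equation}\label{reg3}
\bigcup_{v\ge1:\ \pi_K(v)\le K^2P}\Big\{(R,D):\ 0\le R\le\tfrac12\log v,\ \ D\ge\Delta_q\big(v,K^2P-\pi_K(v)\big)\Big\}.
\end{equation}
Every such pair is achievable with equal rates.
\end{theorem}

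\begin{remark}
The function $\pi_K$ is increasing, and it equals $(v-1)^2/(v-v^{1-1/K})$ for $v>1$. The root of $\pi_K(v)=K^2P$ gives the sum capacity of \cite{sula}. For a white state of variance $Q$, Theorem~\ref{th3} and \eqref{white} give the least distortion at any sum rate $R$ up to that capacity:
\begin{equation}\label{Kwhite}
D=\frac{Qe^{2R}}{\big(\sqrt Q+\sqrt{K^2P-\pi_K(e^{2R})}\big)^2+e^{2R}} .
\end{equation}
\end{remark}

\begin{remark}\label{rem-gap}
By \eqref{white}, Theorem~\ref{th2} with $q\equiv Q$ is the region stated in \cite[Theorem~1]{xia}. The converse there reaches the three rate bounds and
\[
D\ge \frac{Qe^{2(R_1+R_2)}}{(\sqrt Q+\sqrt B)^2+v},
\]
and then replaces $R_1+R_2$ by its upper bound $\frac12\log v$. This step is not valid when that bound is slack. For example, take $P_1=P_2=25/9$, $\gamma=\beta=1$, $\rho=4/5$ and $R_1=R_2=\frac12\log2$. The four inequalities allow $D=4Q/(Q+11)$. By \eqref{Kwhite}, the true minimum is $4Q/(Q+2\sqrt{119Q/18}+191/18)$, which is larger for small $Q$. Lemma~\ref{lem-gauss} below supplies the missing equality in the sum rate, so the region stated in \cite{xia} is correct.
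\end{remark}

\subsection{Proof of Theorems \ref{th2} and \ref{th3}}

\subsubsection{Proof of Achievability}

Divide the modes of Section~\ref{scheme} into sets $\mathcal L_1,\dots,\mathcal L_K$, and write $G_k$ and $\Phi_k$ for $G^{\mathcal L_k}$ and $\Phi_{\mathcal L_k}$. Suppose that each $\Phi_k(0)$ is real and that $p_k:=v\|\Phi_k\|^2\le P_k$. Put
\begin{equation}\label{Bdef}
B=\Big(\sum_k\sqrt{P_k-p_k}\Big)^2,\qquad \lambda_k=\sqrt{(P_k-p_k)/B},
\end{equation}
with $\lambda_k=1/K$ if $B=0$. Encoder $k$ sends $X_{k,t}=G_{k,t}+\lambda_kV_t$.

Every encoder can compute $V_t$ and $U_t=Y_t-S_t-V_t$ recursively, and \eqref{rec} for its own modes needs no other message. Since $\sum_k\lambda_k=1$, the receiver sees the same output as in Section~\ref{scheme}. By \eqref{mom}, the limiting power of Encoder $k$ is at most $P_k+\delta$. Hence the tuple with
\begin{equation}\label{inner}
R_k=\sum_{l\in\mathcal L_k}\log|a_l|,\qquad D=\Delta_q(v,B)
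\end{equation}
lies in $\mathscr C^{\rm fb}_{\rm dp,mac}(q)$. It remains to choose the modes.

\textit{Equal powers:}
For $v=1$, use no mode. For $v>1$, follow \cite{kramer} and give Encoder $k$ the mode $a_k=v^{1/(2K)}e^{2\pi{\rm i}k/K}$. Then
\[
\Psi(z)=\frac{z^K-v^{-1/2}}{z^K-v^{1/2}},\qquad \Phi_k(z)=\frac{1-1/v}{K(1-z/a_k)},\qquad
p_k=\frac{v(1-1/v)^2}{K^2(1-v^{-1/K})}=\frac{\pi_K(v)}{K^2}.
\]
Thus $B=K^2P-\pi_K(v)$, and \eqref{inner} gives \eqref{reg3}.

\textit{Two users:}
Fix a point satisfying \eqref{reg2}, and put $s_k=e^{2R_k}-1$. If $R_2=0$, give Encoder~1 the mode $e^{R_1}$, or no mode if $R_1=0$. This uses power $s_1\le\gamma P_1$, and Lemma~\ref{lem-mono} shows that the distortion in \eqref{inner} is small enough. The case $R_1=0$ is symmetric, so assume $R_1,R_2>0$.

Let $\Sigma$ be the covariance matrix with variances $p_1=\gamma P_1$, $p_2=\beta P_2$ and correlation coefficient $\rho$. The individual rate bounds say that $\Sigma\succeq{\rm diag}(s_1,0)$ and $\Sigma\succeq{\rm diag}(0,s_2)$. Move $\Sigma$ along the segment toward ${\rm diag}(s_1,s_2)$ until $v=1+\one^T\Sigma\one$ equals $e^{2(R_1+R_2)}$. This happens because $1+s_1+s_2\le e^{2(R_1+R_2)}$. The move preserves both individual bounds and $\rho\ge0$, and it does not increase $p_1$, $p_2$ or $v$. By Lemma~\ref{lem-mono}, we may thus assume $R_1+R_2=\frac12\log v$.

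Put $v_k=1+p_k(1-\rho^2)>1$. Then $v\le v_1v_2$, and $(R_1,R_2)$ lies on the segment between $\frac12(\log v_1,\log\frac v{v_1})$ and $\frac12(\log\frac v{v_2},\log v_2)$. By time sharing and symmetry, it suffices to attain the first endpoint with SK powers $p_1$ and $p_2$.

Let $\chi=p_2+\Sigma_{12}$ and $\kappa=p_2/\chi\in(0,1]$. From $v-v_1=\chi^2/p_2$ we obtain
\begin{equation}\label{par}
\chi=\kappa(v-v_1),\qquad p_2=\kappa^2(v-v_1),\qquad p_1=v-1-2\chi+p_2=v_1-1+(1-\kappa)^2(v-v_1).
\end{equation}
Since $v_2-1=p_2(v_1-1)/p_1$, the inequality $v\le v_1v_2$ becomes
\[
v_1-1+(1-\kappa)^2(v-v_1)\le\kappa^2v_1(v_1-1).
\]
On $[0,1]$, the left side decreases in $\kappa$ and the right side increases. With $r_1=\sqrt{v_1}$ and $r_2=\sqrt{v/v_1}$, they are equal at $\kappa^*=(r_2+1/r_1)/(r_2+r_1)$. Hence $\kappa\in[\kappa^*,1]$.

Give Encoder~2 the mode $-r_2$. Give Encoder~1 the two modes $r_1/x$ and $-x$, where $1<x<\min(r_1,r_2)$. For $x=1$, give it the single mode $r_1$, which is Ozarow's choice. The rates in \eqref{inner} are $\log r_1$ and $\log r_2$, as required, and all gains are real. At $z=-r_2$, the factors of $\Psi$ that belong to Encoder~1 have product
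\[
\kappa(x)=\frac{r_2+x/r_1}{r_2+r_1/x}\cdot\frac{r_2-1/x}{r_2-x}.
\]
This function is continuous, and $\kappa(1)=\kappa^*$. As $x\uparrow\min(r_1,r_2)$, it tends to $\infty$ if $r_2\le r_1$, and to $(r_2-1/r_1)/(r_2-r_1)>1$ otherwise. So $\kappa(x)=\kappa$ for some admissible $x$. For this $x$, the residue of $\Psi$ at $-r_2$ gives
\[
\Phi_2(z)=\frac{\kappa(1-r_2^{-2})}{1+z/r_2}.
\]
By \eqref{mom} and \eqref{par}, $\E[G_{2,t}^2]=p_2$ and $\E[G_{2,t}G_t]=\E[G_{2,t}U_t]=\chi$. By \eqref{pow}, $\E[G_{1,t}^2]=v-1-2\chi+p_2=p_1$. This proves achievability.

\subsubsection{Proof of Converse}

Lemma~\ref{lem-dist} must be applied with the exact value of $I(W;Y^n|S^n)$. We therefore need a covariance matrix that reproduces this value and still bounds all partial sums of rates. For a $K\times K$ matrix $\Sigma\succeq0$ and a nonempty $\cA\subseteq[K]=\{1,\dots,K\}$, let
\[
\Gamma_\cA(\Sigma)=\min\{u^T\Sigma u:\ u_k=1\text{ for all }k\in\cA\}.
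\]
For $X\sim\mathcal N(0,\Sigma)$, this is the conditional variance of $\one^TX$ given $X_{\cA^c}$.

\begin{lemma}\label{lem-gauss}
Let $X\in\mathbb R^K$ have finite second moments, let $T$ be a random vector, and let $\eta\sim\mathcal N(0,1)$ be independent of $(X,T)$. Put $I_\cA=I(X;\one^TX+\eta\,|\,X_{\cA^c},T)$. There is a matrix $\Sigma$ with $0\preceq\Sigma\preceq\E[\Cov(X|T)]$ such that
\[
I_\cA\le\tfrac12\log\big(1+\Gamma_\cA(\Sigma)\big)
\]
for every nonempty $\cA$, with equality for $\cA=[K]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Consider a sequence of codes achieving $(R_1,\dots,R_K,D)$. Let $J$ be an independent uniform time index, and set $X=(X_{1,J},\dots,X_{K,J})^T$ and $T=(J,S^n,Y^{J-1})$. Conditioning on the past outputs is the device of the dependence balance bounds \cite{hw}. Define
\[
R_k'=\tfrac1nI(W_k;Y^n|S^n,W_1,\dots,W_{k-1}).
\]
Fano's inequality gives $R_k'\ge R_k-o(1)$. The messages are independent, and $X_{\cA^c,t}$ is a function of $(W_{\cA^c},S^n,Y^{t-1})$. Therefore
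\[
\sum_{k\in\cA}R_k'\le\frac1nI(W_\cA;Y^n|S^n,W_{\cA^c})
=\frac1n\sum_{t=1}^n\big[h(Y_t|S^n,Y^{t-1},W_{\cA^c})-h(\eta_t)\big]\le I_\cA,
\]
with equality throughout for $\cA=[K]$. Take $\Sigma$ from Lemma~\ref{lem-gauss}, and put $p_k=\Sigma_{kk}$ and $v=1+\one^T\Sigma\one$. Then
\begin{equation}\label{outR}
\sum_{k\in\cA}R_k'\le\tfrac12\log\big(1+\Gamma_\cA(\Sigma)\big),\qquad
\sum_{k=1}^KR_k'=\tfrac1nI(W_{[K]};Y^n|S^n)=\tfrac12\log v .
\end{equation}
The matrix $\E[XX^T]-\Sigma$ is positive semidefinite, and its $k$th diagonal entry is at most $P_k-p_k$. Hence $p_k\le P_k$, and $\frac1n\E\|Y^n-S^n\|^2=1+\one^T\E[XX^T]\one\le v+B$, with $B$ as in \eqref{Bdef}. Lemma~\ref{lem-dist} now yields
\begin{equation}\label{outD}
D_n\ge\Delta_q(v,B)-\delta_n .
\end{equation}

\textit{Two users:}
Let $\rho$ be the correlation coefficient of $\Sigma$, with $\rho=0$ if $p_1p_2=0$. Then $\Gamma_{\{k\}}(\Sigma)=p_k(1-\rho^2)$. If $\rho\ge0$, then \eqref{outR} and \eqref{outD} say that $(R_1',R_2',D_n+\delta_n)$ satisfies \eqref{reg2} with $\gamma=p_1/P_1$ and $\beta=p_2/P_2$.

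If $\rho<0$, then $\sum_k(e^{2R_k'}-1)\le v-1\le p_1+p_2$. Choose $p_k'\in[e^{2R_k'}-1,p_k]$ with $p_1'+p_2'=v-1$, and replace $\Sigma$ by ${\rm diag}(p_1',p_2')$. This keeps $v$ and does not decrease $B$, so \eqref{reg2} holds with $\rho=0$. Letting $n\to\infty$ proves Theorem~\ref{th2}.

\textit{Equal powers:}
Let $\chi_k=(\Sigma\one)_k$. If $p_k>0$, then $1+\Gamma_{[K]\setminus\{k\}}(\Sigma)=v-\chi_k^2/p_k$. If $p_k=0$, then $\chi_k=0$. In both cases \eqref{outR} gives $\chi_k^2\le p_kv(1-e^{-2R_k'})$. The Cauchy-Schwarz inequality, used similarly in \cite{sula}, and Jensen's inequality give
\[
(v-1)^2=\Big(\sum_k\chi_k\Big)^2\le\Big(\sum_kp_k\Big)\,vK\big(1-v^{-1/K}\big).
\]
So $\pi_K(v)\le K\sum_kp_k\le K^2P$, and $B\le K\sum_k(P-p_k)\le K^2P-\pi_K(v)$. Substituting into \eqref{outD} and letting $n\to\infty$ proves Theorem~\ref{th3}.\hfill$\square$

\section{Discussion: Affine Schemes Under Noisy State Observation}\label{sec4}

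Return to one user and an i.i.d.\ state of positive variance. Suppose that the encoder knows only $\tilde S^n$, the state plus independent white Gaussian noise of positive variance. This model was studied without feedback in \cite{tian,xu}. In \cite{xia}, one SK-type scheme for it was found to be suboptimal, and the design of an optimal one was left open.

Put $A_t=\E[S_t|\tilde S_t]$ and $N_t=S_t-A_t+\eta_t$, so that $Y_t=X_t+A_t+N_t$. Rescale so that ${\rm Var}[N_t]=1$. In these units, let $P$ be the power, $v=1+P$, $Q_A={\rm Var}[A_t]$ and $\alpha={\rm Var}[S_t-A_t]\in(0,1)$. The capacity is $\frac12\log v$. The residual $S_t-A_t-\alpha N_t$ has variance $\alpha(1-\alpha)$ and is independent of $(W,A^n,N^n)$.

Call a scheme \emph{affine} if each $X_t$ is an affine function of $(\theta,\tilde S^n,Y^{t-1})$, where $\theta=\theta(W)$ is a real vector of dimension $o(n)$. The receiver is arbitrary. This class contains the single-user schemes of \cite{xia} and of Section~\ref{scheme}.

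\begin{proposition}\label{prop}
Every sequence of affine schemes with vanishing error probability and rate tending to $\frac12\log v$ satisfies
\begin{equation}\label{aff}
\liminf_{n\to\infty} D_n\ge\alpha(1-\alpha)+\frac{Q_A(v-2\alpha+\alpha^2)}{Q_A+v}.
\end{equation}
At the same rate, a distortion smaller by $Q_A\alpha^2(1-1/v)/(Q_A+v)>0$ is achievable without feedback.
\end{proposition}
\begin{proof}
The second claim is the maximum-rate point of the scheme in \cite{tian}. With Costa's code, the receiver decodes $X+(1-1/v)A$, so it knows $A/v+N$. Write $A+\alpha N=(1-\alpha/v)A+\alpha(A/v+N)$, and estimate $A$ linearly from $Y$. The distortion is $\alpha(1-\alpha)+(1-\alpha/v)^2Q_Av/(Q_A+v)$, as claimed.

For an affine scheme, $Y^n=\Xi\theta+\Lambda A^n+HN^n$ up to a constant, where $H$ is lower triangular with unit diagonal. Matrix norms below are Frobenius norms. Let $\nu_i$ be the eigenvalues of $\Cov(\Xi\theta+HN^n)/v$. The power constraint gives $\sum_i\nu_i+(Q_A/v)\|\Lambda-I\|^2\le n$. Fano's inequality applied to $I(W;Y^n|A^n)$ gives $\sum_i\log\nu_i\ge-o(n)$. Since $\nu-1-\log\nu\ge(\sqrt\nu-1)^2$, we obtain
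\[
\|\Lambda-I\|^2=o(n),\qquad\sum_i(\sqrt{\nu_i}-1)^2=o(n).
\]
The matrix $\Cov(\Xi\theta)$ has rank $o(n)$. By interlacing, the second estimate also holds for the eigenvalues of $HH^T/v$. Hence $\|H-\sqrt v\,O\|^2=o(n)$ for an orthogonal matrix $O$, and ${\rm tr}\,H=n$ implies $\sqrt v\,{\rm tr}\,O=n+o(n)$.

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the row spaces of $M=[\sqrt{Q_A}\Lambda,\ H]$ and $M_0=[\sqrt{Q_A}I,\ \sqrt vO]$. Both have rank $n$, and $\Pi_0=M_0^TM_0/(Q_A+v)$. Therefore
\[
\|\Pi-\Pi_0\|^2=2\|\Pi_0(I-\Pi)\|^2=\frac{2\|(M_0-M)(I-\Pi)\|^2}{Q_A+v}=o(n).
\]
Reveal $W$ to the receiver. The estimation problem is then Gaussian. With $M_1=[\sqrt{Q_A}I,\ \alpha I]$, the total MMSE of $A^n+\alpha N^n$ is
\[
\|M_1(I-\Pi)\|^2=\|M_1(I-\Pi_0)\|^2+o(n)=n(Q_A+\alpha^2)-\frac{\|Q_AI+\alpha\sqrt v\,O^T\|^2}{Q_A+v}+o(n).
\]
The last numerator is $n(Q_A^2+2\alpha Q_A+\alpha^2v)+o(n)$, which gives \eqref{aff}.
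\end{proof}

Thus the optimal region under noisy observation requires an encoder outside the affine class. We have not determined the region of the DP-MAC with feedback and noisy observation. For $K\ge3$ and exact observation, the bounds \eqref{inner}, \eqref{outR} and \eqref{outD} hold for all powers, but we have shown that they meet only for the sum rate with equal powers.

\appendices

\section{Proof of Lemma \ref{lem-gauss}}\label{appA}

Gaussian optimality in dependence balance bounds was proved in \cite{sula} by a doubling argument; see also \cite{gk}. We instead use the I-MMSE identity \cite{gsv}, together with a monotonicity property of the MMSE matrix in the spirit of the crossing properties of \cite{bustin}. Write $\Theta_0=\E[\Cov(X|T)]$. Each $\Gamma_\cA$ is an infimum of linear functions, hence upper semicontinuous.

\textit{Step 1: An extremal matrix.}
Assume first that every $I_\cA$ is positive, and fix numbers $0<s_\cA<e^{2I_\cA}-1$. The set
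\[
\{\Sigma:\ 0\preceq\Sigma\preceq\Theta_0,\ \ \Gamma_\cA(\Sigma)\ge s_\cA\text{ for all nonempty }\cA\}
\]
is compact, and it contains $\Theta_0$ by the maximum entropy bound. Let $\Sigma$ minimize $\one^T\Sigma\one$ over this set. The singleton constraints give $u^T\Sigma u\ge s_{\{k\}}u_k^2$ for all $u$ and $k$, so $M=\Sigma^{-1}$ exists.

Let $w_\cA$ minimize $w^TMw$ among the vectors supported on $\cA$ with $\one^Tw=1$, and let $y_\cA$ be the minimum. Then $(Mw_\cA)_k=y_\cA$ for $k\in\cA$. By the Cauchy-Schwarz inequality, $\Gamma_\cA(\Sigma)=1/y_\cA$, attained at $u=Mw_\cA/y_\cA$. Also $y:=y_{[K]}\le y_\cA$. We shall prove that
\begin{equation}\label{claim}
\log(1+1/y)\le2I_{[K]}.
\end{equation}

\textit{Step 2: A monotone matrix.}
Let $Z_\tau=\tau\one^TX+\beta_\tau$, where $\beta$ is an independent standard Brownian motion. Given $T$, the value $Z_\tau$ is a sufficient statistic for $X$ from the path up to time $\tau$. Let $\hat X_\tau=\E[X|T,Z_\tau]$, with error covariance $\Theta_\tau$, and put
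\[
M_\tau=M+\tau\one\one^T,\qquad N_\tau=M_\tau\Theta_\tau M_\tau-M_\tau .
\]
For $\tau'>\tau$, estimate $M_{\tau'}X$ by $M_\tau\hat X_\tau+\one(Z_{\tau'}-Z_\tau)$. The error is $M_\tau(X-\hat X_\tau)-\one(\beta_{\tau'}-\beta_\tau)$, a sum of independent terms. Hence
\[
M_{\tau'}\Theta_{\tau'}M_{\tau'}\preceq M_\tau\Theta_\tau M_\tau+(\tau'-\tau)\one\one^T,
\]
that is, $N_{\tau'}\preceq N_\tau$.

The I-MMSE identity, applied conditionally, states that
\[
2I_\cA=\int_0^1{\rm mmse}(\one^TX\,|\,X_{\cA^c},T,Z_\tau)\,d\tau .
\]
The vector $u=M_\tau w_\cA/(y_\cA+\tau)$ has $u_k=1$ on $\cA$. So the integrand is at most $u^T\Theta_\tau u$, with equality for $\cA=[K]$. Since $w_\cA^TM_\tau w_\cA=y_\cA+\tau$, we obtain
\begin{equation}\label{key}
2I_\cA\le\log\Big(1+\frac1{y_\cA}\Big)+\int_0^1\frac{w_\cA^TN_\tau w_\cA}{(y_\cA+\tau)^2}\,d\tau,
\end{equation}
again with equality for $\cA=[K]$.

\textit{Step 3: A descent direction.}
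Let $\bar N$ be the average of $N_\tau$ over $[0,1]$ with weight proportional to $(y+\tau)^{-2}$. Suppose that \eqref{claim} fails. Then the constraint for $[K]$ is slack, and the equality in \eqref{key} gives $w_{[K]}^T\bar Nw_{[K]}<0$.

If the constraint for $\cA$ is tight, then $\log(1+1/y_\cA)<2I_\cA$, so the integral in \eqref{key} is positive. The functions $w_\cA^TN_\tau w_\cA$ and $(y_\cA+\tau)^2/(y+\tau)^2$ are both nonincreasing in $\tau$, and the second is positive. Chebyshev's integral inequality with weight $(y_\cA+\tau)^{-2}$ therefore gives $w_\cA^T\bar Nw_\cA>0$.

Consider $\Sigma_\epsilon=\Sigma+\epsilon\,\Sigma\bar N\Sigma$. Since $\bar N\preceq N_0=M(\Theta_0-\Sigma)M$, we have $0\prec\Sigma_\epsilon\preceq\Theta_0$ for small $\epsilon>0$. The function $\Gamma_\cA$ is smooth on positive definite matrices, and
\[
\frac{d}{d\epsilon}\Gamma_\cA(\Sigma_\epsilon)\Big|_{\epsilon=0}=\frac{w_\cA^T\bar Nw_\cA}{y_\cA^2}.
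\]
For small $\epsilon>0$, all constraints therefore still hold, while $\one^T\Sigma_\epsilon\one<\one^T\Sigma\one$. This contradicts the choice of $\Sigma$ and proves \eqref{claim}.

\textit{Step 4: Limits.}
Let $s_\cA\uparrow e^{2I_\cA}-1$, and take a limit point of the minimizers. Upper semicontinuity gives all the inequalities of the lemma, and \eqref{claim} gives equality for $[K]$.

If some $I_\cA$ vanishes, replace $X$ by $X+\delta\xi$, where $\xi\sim\mathcal N(0,I)$ is independent, and call the new quantities $I_\cA^\delta$. Conditioning the output entropy on $\xi$ shows that $I^\delta_\cA\ge I_\cA$. Conditioning it on $(X,\xi_{\cA^c})$ shows that $I_\cA^\delta>0$. The chain rule and data processing give $I_{[K]}^\delta\le I_{[K]}+\frac12\log(1+K\delta^2)$. The case already proved yields matrices $\Sigma^\delta\preceq\Theta_0+\delta^2I$, and any limit point as $\delta\to0$ has the required properties.\hfill$\square$

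\section{The Strict Feedback Gain in Theorem \ref{th1}}\label{appB}

Let $q$ be nonzero on a set of positive measure, and put $D^*=\Delta_q(1,P)$. The pair $(0,D^*)$ lies in $\mathscr C^{\rm fb}_{\rm dp}(q)$. We suppose that it also lies in the region without feedback, and show that $q$ is constant almost everywhere (a.e.).

Without feedback, $\eta^n$ is independent of $(X^n,S^n)$, so $j_i\ge1$ in the proof of Lemma~\ref{lem-dist}. By \eqref{logj}, \eqref{ei} and \eqref{lip}, that proof gives step functions $g_n\ge0$, $j_n\ge1$ and $0<j_n'\le j_n$ with
\begin{equation}\label{seq}
\av{\log j_n'}\ge0,\qquad\av{g_n^2+j_n}\le1+P,\qquad\limsup_{n\to\infty}\av{(j_n'/j_n)\,d(q,g_n,j_n)}\le D^* .
\end{equation}

By Lyapunov's convexity theorem, the finite triples $(\av d,\av{g^2+j},\av{\log j})$ form a convex set. The pair $g\equiv0$, $j\equiv1+P/2$ is strictly feasible for $\Delta_q(1,P)$. So there are multipliers $a,b\ge0$ such that every pair with finite integrals satisfies
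\begin{equation}\label{dual}
\av{\ell(q,g,j)}\ge D^*+a(1+P),\qquad\text{where }\ \ell(q,g,j)=d(q,g,j)+a(g^2+j)-b\log j .
\end{equation}
We have $D^*>0$. Indeed, by Markov's inequality the constraints bound $g$, $j$ and $1/j$ outside a set of arbitrarily small measure, with bounds that do not depend on the feasible pair. Taking $g=0$ and $j\to0$ in \eqref{dual} now shows that $b>0$. Taking $j\to\infty$ then shows that $a>0$. Thus $\ell(q,\cdot,\cdot)$ is coercive and has a minimum $\phi(q)$ over $g\ge0$, $j>0$. Choosing minimizers measurably gives $\av{\phi(q)}\ge D^*+a(1+P)$.

Put $g_n'=(g_n^2+j_n-j_n')^{1/2}$. As in \eqref{ei},
\begin{equation}\label{chain}
\ell_n:=\frac{j_n'}{j_n}d(q,g_n,j_n)+a(g_n^2+j_n)-b\log j_n'\ \ge\ \ell(q,g_n',j_n')\ \ge\ \phi(q).
\end{equation}
By \eqref{seq}, $\av{\ell_n}\le\av{\phi(q)}-b\av{\log j_n'}+o(1)$. Hence $\av{\log j_n'}\to0$ and $\ell_n\to\phi(q)$ in $L^1$. Pass to a subsequence along which $\ell_n\to\phi(q)$ a.e.

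At a point of convergence, $(g_n,j_n,j_n')$ is bounded and $j_n'$ stays away from zero. Every limit point $(g,j,j')$ gives equality throughout \eqref{chain}, and this forces $j'=j$. For $q>0$, the first inequality would otherwise be strict. For $q=0$, every minimizer of $\ell$ has $g'=0$. Consequently $\liminf j_n'\ge1$ a.e.

The negative part of $\log j_n'$ is at most $|\ell_n|/b$, so it is uniformly integrable and tends to zero in $L^1$. Together with $\av{\log j_n'}\to0$, this gives $j_n'\to1$ a.e.\ along a further subsequence. Thus, for a.e.\ $\omega$, the function $\ell(q(\omega),\cdot,\cdot)$ has a minimizer with $j=1$.

Where $q=0$, stationarity in $j$ gives $a=b$. Where $q>0$, the minimizer has $g>0$, because $\partial\ell/\partial g<0$ at $g=0$. With $s=\sqrt q+g$, the stationarity equations there are
\[
\frac{qs^2}{(s^2+1)^2}=b-a,\qquad\frac{qs}{(s^2+1)^2}=ag .
\]
In particular $b>a$, so $q>0$ a.e. The equations give $gs=(b-a)/a$. Since $\sqrt q\,s=s^2-gs$, they also give
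\[
\frac{s^2-(b-a)/a}{s^2+1}=\sqrt{b-a}.
\]
The left side is strictly increasing in $s>0$. So $a$ and $b$ determine $s$, then $g$, and then $q$. Hence $q$ is constant a.e.\hfill$\square$

\end{document}
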